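# A Short Proof of the Safety Guarantee for Doubly Robust Counterfactual Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe counterfactual learning to rank (CLTR) relies on a high-confidence lower bound on the utility of a ranking policy. Gupta, Oosterhuis and de Rijke (CIKM 2024) gave such a bound for doubly robust estimation under trust bias. Their proof splits each click residual in two, bounds both variances, and controls the cross term with a covariance lemma.

We replace these steps with a one-line inequality for the unsplit residual. The resulting proof needs no auxiliary lemma and gives the published bound under weaker conditions than the original proof uses. Under the original conditions, it improves the constant 2 to 1, which is optimal. The original proof uses two conditions that its theorem statement omits. We show that neither can be dropped, and we give bounds that hold without them.

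## 1 Introduction

Counterfactual learning to rank (CLTR) estimates the utility of a ranking policy from clicks collected under another policy [8]. The doubly robust (DR) estimator [9] does this without bias, even when users place extra trust in highly ranked results [1, 12]. Because of its variance, however, it can still make a poor policy look good.

**Safe doubly robust CLTR.** Gupta et al. [7, Theorem 4.1] quantify this risk. With probability at least $1-\delta$, the true utility is at least the DR estimate minus a penalty. The penalty depends on how differently the two policies spread exposure over documents. This generalization bound is their main theoretical result and the subject of this paper.

**Limitations of the existing proof.** Most of the existing proof bounds the variance of one residual, the difference between a click and its predicted probability. It treats the click and the prediction separately, which requires a covariance lemma and loses a factor of 2. The proof also neglects correlation between documents and variation between queries, although the theorem statement mentions neither.

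**Main contributions.** Our first contribution is a short proof that keeps the residual whole. Suppose that a click $c$ has probability $p$ and predicted probability $\hat p$, with $0\le p,\hat p\le s\le 1$. Then

$$
\mathbb E[(c-\hat p)^2]=p(1-\hat p)^2+(1-p)\hat p^2\le s(1-\hat p)+s\hat p=s. \tag{1}
$$

Under trust bias, we can take $s$ to be the exposure of the displayed position, which is exactly the quantity the penalty is built from. Appendix A.1 gives the complete proof.

Our second contribution concerns the two unstated conditions. The bound is false under the click model alone, so every proof of it needs some further hypothesis. We give counterexamples and show what Eq. 1 yields without these conditions. The short proof does not depend on this part.

## 2 Related Work

**Counterfactual learning to rank.** Joachims et al. [8] correct for position bias with inverse propensity scoring (IPS). Agarwal et al. [1] model trust bias, and Vardasbi et al. [12] give the affine formulation that we use. Oosterhuis [9] introduces the DR estimator for this model and analyzes its variance through a covariance calculation.

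**Safe policy learning.** For contextual bandits, Swaminathan and Joachims [11] penalize the variance of the estimator, and Wu and Wang [13] penalize a Rényi divergence that bounds it. Gupta et al. [6] adapt this approach to ranking with IPS, and later extend it to DR [7]. Gupta's thesis [5] presents both results. Its version of the IPS bound (Theorem 2.4.1) accounts for random queries by the law of total variance, assuming that utility is at most one.

We take three ideas from these works: combining a variance bound with Cantelli's inequality, conditioning on the query, and comparing exposure with propensity (Eq. 2 below). The proof in [7] is the simplest earlier proof of the DR bound that we know of.

**Second moments of residuals.** Analyzing DR estimators through weighted squared residuals is standard for bandits [3, 10], and the left side of Eq. 1 is the expected Brier score [2]. The generic estimate $|c-\hat p|\le1$ is too weak here, because the exposure $s$ can be arbitrarily small. The closest precedent for our argument is the IPS proof [6, Theorem 4.1], which uses $c^2=c$ and corresponds to the case $\hat p=0$ of Eq. 1. Our observation is that the same bound holds for every prediction that the click model allows.

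## 3 Background

### 3.1 Learning to rank

Given a query $q$, a policy $\pi$ samples a ranking $y$ of a finite set of documents and displays the top $K$. Let $k(d)$ be the rank of document $d$, and let $R(d)\in[0,1]$ be its probability of relevance. For metric weights $\omega(d)$, specified below, the per-query and overall utilities are

$$
U_q=\sum_d\omega(d)R(d),\qquad U(\pi)=\mathbb E_q[U_q].
$$

All document-level quantities may depend on $q$.

### 3.2 Assumptions about user click behavior

**Assumption 3.1 (Trust bias [1, 12]).** The click $c(d)\in\{0,1\}$ satisfies

$$
P(c(d)=1\mid q,y)=\alpha_{k(d)}R(d)+\beta_{k(d)},
$$

where $\alpha_k,\beta_k\ge0$, $\alpha_k+\beta_k\le1$, and $\alpha_k=\beta_k=0$ for $k>K$.

We write $B=1+\max_k\beta_k/\alpha_k$, with $0/0=0$. We take $B$ to be finite, since the bound is otherwise vacuous.

### 3.3 Counterfactual learning to rank

The log consists of $N$ i.i.d. interactions $(q_i,y_i,c_i)$ under a logging policy $\pi_0$. For each query, define

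$$
\omega(d)=\mathbb E_{y\sim\pi}[\alpha_{k(d)}+\beta_{k(d)}],\quad
\omega_0(d)=\mathbb E_{y\sim\pi_0}[\alpha_{k(d)}+\beta_{k(d)}],\quad
\rho_0(d)=\mathbb E_{y\sim\pi_0}[\alpha_{k(d)}].
$$

Averaging $\alpha_k+\beta_k\le B\alpha_k$ gives

$$
\omega_0(d)\le B\rho_0(d). \tag{2}
$$

Sums over $d$ run over the documents with $\omega(d)>0$. For the estimator to be defined, these documents must have $\rho_0(d)>0$. The importance weight and the click residual are

$$
w(d)=\frac{\omega(d)}{\rho_0(d)},\qquad e(d)=c(d)-\alpha_{k(d)}\hat R(d)-\beta_{k(d)},
$$

where $\hat R(d)\in[0,1]$ is a predicted relevance. The DR estimator $\hat U_{\rm DR}(\pi)$ of [9] is the average, over the $N$ interactions, of

$$
X=\sum_d\omega(d)\hat R(d)+\sum_d w(d)e(d). \tag{3}
$$

As in the analysis of [7], the bias parameters and propensities are exact, and $\pi$ and $\hat R$ do not depend on the log.

### 3.4 Safety in counterfactual learning to rank

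Let $Z=\sum_k(\alpha_k+\beta_k)>0$ be the total exposure, and normalize the weights as $\omega'=\omega/Z$ and $\omega_0'=\omega_0/Z$. The exposure divergence is $d_2=d_2(\omega\Vert\omega_0)=\mathbb E_q[\sum_d\omega'(d)^2/\omega_0'(d)]$, so

$$
Zd_2=\mathbb E_q\Big[\sum_d\frac{\omega(d)^2}{\omega_0(d)}\Big]. \tag{4}
$$

The bound involves only this product, which does not depend on the choice of normalizing constant. Finally, let $V=\operatorname{Var}_q[U_q]$.

**Assumption 3.2 (Conditions of the original proof, relaxed).**

(a) For every query, $\operatorname{Var}\big[\sum_dw(d)e(d)\mid q\big]\le\sum_dw(d)^2\operatorname{Var}[e(d)\mid q]$.

(b) $V\le B^2Zd_2$.

The proof in [7, Appendix A.1] uses stronger forms of both conditions. It uses (a) with equality, on the grounds that document examinations are independent. It also replaces the variance over $(q,y,c)$ by the variance over $(y,c)$, which amounts to taking $V=0$. Assumption 3.2 therefore adds nothing to what that proof requires.

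## 4 A Short Proof of Safety for Doubly Robust CLTR

We now state the bound of Gupta et al. [7, Theorem 4.1], together with our improvement.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, for every $N\ge1$ and $\delta\in(0,1)$,*

$$
P\left(U(\pi)\ge\hat U_{\rm DR}(\pi)-\Big(1+\max_k\frac{\beta_k}{\alpha_k}\Big)\sqrt{\frac{2Z}{N}\Big(\frac{1-\delta}{\delta}\Big)d_2(\omega\Vert\omega_0)}\right)\ge1-\delta. \tag{5}
$$

*If $V=0$, as in the original proof, the constant 2 can be replaced by 1.*

*Proof.* See Appendix A.1. ∎

**Comparison with the existing proof.** Gupta et al. write the residual as the difference of $c(d)-\beta_{k(d)}$ and $\alpha_{k(d)}\hat R(d)$. They expand its variance into three terms, prove that the covariance is nonnegative (their Lemma A.1), and bound the two remaining variances separately. Adding these bounds gives $2\omega_0(d)$. Eq. 1 replaces all of these steps and gives $\omega_0(d)$.

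The sharper constant also reconciles the DR and IPS guarantees. For $V=0$, $\beta=0$ and $\hat R=0$, we recover exactly the IPS bound of [6, Theorem 4.2].

**Conditions on the queries.** Condition (b) is mild. Since $\sum_d\omega(d)=Z$ and $\sum_d\omega_0(d)\le Z$, the Cauchy–Schwarz inequality gives $d_2\ge1$. Let $u=\sup_qU_q$, so that $u\le Z$. A random variable in $[0,u]$ has variance at most $u^2/4$, and hence

$$
V\le\frac{u^2}{4}\le\frac{u}{4B^2}\cdot B^2Zd_2. \tag{6}
$$

Thus (b) holds for every query distribution when $u\le4B^2$. This includes the utilities bounded by one that are considered in [5].

Alternatively, one may regard the logged queries as fixed and define $U(\pi)$ and $d_2$ as averages over them. Then (b) is unnecessary and the constant is 1, as we note after the proof.

## 5 Scope of the Safety Guarantee

We first show that the improved constant is optimal and that both conditions matter.

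**Proposition 5.1.**

1. *For $V=0$, Theorem 4.1 does not hold with any universal constant smaller than 1.*
2. *Eq. 5 can fail if either part of Assumption 3.2 is dropped, even when clicks are independent given the query and ranking. In either case, a constant that replaces 2 for all top-$K$ instances must be at least $K/8$.*

*Proof.* See Appendix A.2. ∎

Condition (a) can fail because documents share a random ranking, which may correlate their residuals. Eq. 1 still gives a guarantee in that situation.

**Theorem 5.2.** *Under Assumption 3.1 alone, Eq. 5 holds with 2 replaced by $5K/4$. If clicks are also independent given the query and ranking, it holds with 2 replaced by*

$$
1+\frac AB+\frac{Z}{4B^2},\qquad\text{where } A=\sum_k\alpha_k. \tag{7}
$$

*Proof.* See Appendix A.3. ∎

By Proposition 5.1, linear growth in $K$ is unavoidable in general. For particular click models the constant is much smaller. The experiments of [7] use

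$$
\alpha=(0.35,0.53,0.55,0.54,0.52),\qquad\beta=(0.65,0.26,0.15,0.11,0.08).
$$

Here $A=2.49$, $Z=3.74$ and $B=20/7$, so the constant in Eq. 7 is below $1.99$. With these parameters and conditionally independent clicks, the published bound therefore holds without Assumption 3.2.

**Relation to proximal ranking policy optimization (PRPO).** The other theorem of [7], Theorem 5.1, says that suitable clipping thresholds keep the utility of the PRPO-optimal ranking arbitrarily close to that of the logging ranking. Its proof is already short, and we only recall it. With both thresholds equal to 1, a document with weight ratio $x$ and estimated reward $r$ contributes $\min(xr,r)\le r$ to the objective. The logging ranking has $x=1$ for every document, so it is a maximizer. If the maximizer is unique, or ties favor the logging ranking, the utility difference is zero.

## 6 Conclusion

The safety guarantee for doubly robust CLTR follows from one fact: the mean squared click residual is at most the exposure of the displayed position. This fact removes the covariance lemma from the proof and gives the optimal constant in the original setting. It also yields guarantees for correlated documents and random queries. Like the original bound, our results concern a fixed policy and regression model. Choosing either from the same log requires a further argument, such as a held-out sample.

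## A Appendix: Proofs

We use Cantelli's inequality [4] in the following form. If $Y$ has variance at most $v$ and $\delta\in(0,1)$, then

$$
P\Big(\mathbb E[Y]\ge Y-\sqrt{v(1-\delta)/\delta}\Big)\ge1-\delta.
$$

### A.1 Proof of Theorem 4.1

Fix $q$, $y$ and $d$, and write $k=k(d)$. Both $p=\alpha_kR(d)+\beta_k$ and $\hat p=\alpha_k\hat R(d)+\beta_k$ lie in $[0,s]$, where $s=\alpha_k+\beta_k\le1$. The residual $e(d)=c(d)-\hat p$ therefore has mean $\alpha_k(R(d)-\hat R(d))$ and second moment

$$
p(1-\hat p)^2+(1-p)\hat p^2\le s(1-\hat p)+s\hat p=s.
$$

Averaging over $y\sim\pi_0$ gives

$$
\mathbb E[e(d)\mid q]=\rho_0(d)\big(R(d)-\hat R(d)\big),\qquad\mathbb E[e(d)^2\mid q]\le\omega_0(d). \tag{8}
$$

By Eq. 3, the first relation gives $\mathbb E[X\mid q]=U_q$. The second, with condition (a) and Eq. 2, gives

$$
\operatorname{Var}[X\mid q]\le\sum_dw(d)^2\omega_0(d)\le B^2\sum_d\frac{\omega(d)^2}{\omega_0(d)}. \tag{9}
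$$

Hence $\hat U_{\rm DR}(\pi)$ has mean $U(\pi)$. By the law of total variance and Eq. 4, its variance is at most $(B^2Zd_2+V)/N$. This is at most $2B^2Zd_2/N$ under condition (b), and equals $B^2Zd_2/N$ when $V=0$. Cantelli's inequality gives both claims. ∎

*Fixed queries.* Given $q_1,\dots,q_N$, the terms $X_i$ are independent, with means $U_{q_i}$ and variances bounded by Eq. 9. Cantelli's inequality then gives the constant 1, with $U(\pi)$ and $d_2$ averaged over these queries.

### A.2 Proof of Proposition 5.1

In every example we take $\pi=\pi_0$, $\beta=0$ and $\hat R=0$. Then $B=d_2=1$, and $X$ is the number of clicks.

*Part 1.* Let $0\le C<1$ and choose $0<a<1-C$. Take $N=K=1$, one query, and one document with $R(d)=1$, and let $\alpha_1=a$. Assumption 3.2 holds with $V=0$, and $U(\pi)=Z=a$. The estimator exceeds $U(\pi)$ by $1-a$ with probability $a$.

As $\delta$ increases to $a$, the penalty with constant $C$ tends to $\sqrt{C(1-a)}<1-a$. So for some $\delta<a$, the bound fails with probability $a>\delta$.

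*Part 2.* Let $\alpha_k=1$ for $k\le K$, so that $Z=K$. Consider two instances.

- There is one query, with $K$ documents of relevance 1 and $K$ of relevance 0. The policy displays one of the two groups, each with probability $1/2$. Condition (b) holds because $V=0$.
- There are two equally likely queries and one fixed ranking. All documents have relevance 1 for the first query and relevance 0 for the second. Condition (a) holds because the query determines the residuals.

In both instances, the query and ranking determine the clicks, so the clicks are conditionally independent. Moreover, $X$ is uniform on $\{0,K\}$ and $U(\pi)=K/2$.

Take $N=2$ and $\delta=1/5$. The estimator exceeds $U(\pi)$ by $K/2$ with probability $1/4>\delta$, and the penalty with constant $C$ is $\sqrt{2CK}$. A valid bound therefore needs $\sqrt{2CK}\ge K/2$, that is, $C\ge K/8$. In particular, Eq. 5 fails for $K\ge17$. ∎

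### A.3 Proof of Theorem 5.2

Write $S=B^2Zd_2$. Unbiasedness, Eq. 8 and the second inequality in Eq. 9 do not use Assumption 3.2. In particular, $\mathbb E[\sum_dw(d)^2e(d)^2]\le S$. By Cantelli's inequality, it suffices to bound $\operatorname{Var}[X]$ by the claimed constant times $S$.

Since $u\le Z\le K$ and $B\ge1$, Eq. 6 gives

$$
V\le\frac{Z}{4B^2}S\le\frac K4S.
$$

Only the $K$ displayed documents can have nonzero residuals, so Cauchy–Schwarz gives

$$
\Big(\sum_dw(d)e(d)\Big)^2\le K\sum_dw(d)^2e(d)^2.
$$

Hence $\operatorname{Var}[X]\le KS+V\le\tfrac54KS$, which proves the first claim.

For the second claim, apply the law of total variance twice:

$$
\operatorname{Var}[X]=\mathbb E\big[\operatorname{Var}[X\mid q,y]\big]+\mathbb E_q\big[\operatorname{Var}_y\big[\mathbb E[X\mid q,y]\big]\big]+V.
$$

By conditional independence, the first term is at most $\mathbb E[\sum_dw(d)^2e(d)^2]\le S$. For the second term, fix $q$. Using $|R(d)-\hat R(d)|\le1$, Cauchy–Schwarz with weights $\alpha_{k(d)}$, and Eq. 2, we get

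$$
\operatorname{Var}_y\big[\mathbb E[X\mid q,y]\big]
\le\mathbb E_y\Big[\Big(\sum_dw(d)\alpha_{k(d)}\Big)^2\Big]
\le A\sum_dw(d)^2\rho_0(d)
\le AB\sum_d\frac{\omega(d)^2}{\omega_0(d)}.
$$

The average of the right side over $q$ is $(A/B)S$. Adding the three terms gives the constant in Eq. 7. ∎
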